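# Misspecified Nonparametric GARCH: A Computational Threshold at Smoothness Two

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a polynomial-time forecaster can match the best contractive nonparametric GARCH(1,1) recursion when the returns follow no such recursion. The answer depends on the Hölder smoothness $\beta$ of the competing maps. For $\beta>2$, we construct a polynomial-time forecaster whose excess mean-squared error is of order $T^{-\beta/(\beta+1)}$ up to logarithmic factors. The bound covers every return process with bounded conditional variances and sub-Gaussian conditional tails, and its exponent is optimal even under correct specification. For $\beta<2$, any polynomial rate attained in polynomial time would solve $n$-dimensional learning parity with noise in time $\exp\{O(\sqrt{n\log n})\}$. This holds even when the only misspecification is the omission of ARCH lags. For $1\le\beta<2$, the optimal rate remains attainable with unlimited computation.

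## 1. Introduction

GARCH models forecast volatility by feeding the previous variance and the latest return into a recursion (Bollerslev, 1986). Nonparametric versions leave the recursion map unspecified. Their forecasts depend on that map through repeated composition, so direct least squares is an infinite-dimensional nonconvex problem.

Bühlmann and McNeil (2002) avoid this problem by regressing squared returns on lagged returns and previously fitted variances, and then iterating. Deng, Shen and Chan (2026) prove that $O(\log T)$ neural regressions of this kind attain the minimax rate up to logarithmic factors. Their theory requires the fitted lag orders to be at least the true ones, and their simulations show substantial losses when lags are omitted. In that case the natural target is the best recursion of the fitted order. We ask whether a tractable procedure can reach this target.

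Related work leaves the question open. For regression on observed covariates, Rakhlin and Sridharan (2014) determine optimal regret rates, and Gaillard and Gerchinovitz (2015) give an efficient algorithm for Hölder classes. A recursion, however, depends on the entire past, and the general chaining algorithm must enumerate exponentially many maps. Efficient methods for ARMA benchmarks use linearity (Anava et al., 2013). The nonlinear guarantees of Dogariu, Brahmbhatt and Hazan (2025) concern data generated by a nonexpansive system. Cryptographic barriers are known for hidden Markov models with growing state spaces or alphabets (Mossel and Roch, 2005; Sharan et al., 2018; Han, Jiang and Wu, 2024). Our benchmarks have a single scalar state and forget it geometrically.

We show that tractability changes at smoothness two. The paper makes three contributions.

1. For $\beta>2$, we give a polynomial-time forecaster that matches the best recursion at the minimax rate, without a model for the returns, stationarity or mixing. We know of no earlier polynomial-time guarantee with any polynomial rate for this problem.

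2. For $\beta<2$, we reduce learning parity with noise to the same task. Under a subexponential hardness assumption, no polynomial-time forecaster has a polynomial rate. The rate $\exp(-c\sqrt{\log T})$ is attainable, and a stronger form of the assumption makes the power $1/2$ optimal.

3. We show that the population version of iterated regression comes within a constant factor of the best recursion, but can fail to match it at every smoothness level.

Section 2 defines the problem and the forecaster. Section 3 states the results, and Section 4 describes their limits. All proofs are in the supplementary materials.

## 2. Model and Sequential Forecaster

### 2.1 The forecasting problem

Let the returns $(Y_t)$ be adapted to a filtration $(\mathcal F_t)$, which may contain latent factors, and put $\sigma_t^2=\mathbb E(Y_t^2\mid\mathcal F_{t-1})$. Fix $0<B_{\min}<B_{\max}$, and let $\bar c$ be the midpoint of $I=[B_{\min},B_{\max}]$.

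A map $g:\mathbb R^2\to I$ generates the benchmark forecasts
$$u_1^g=\bar c,\qquad u_t^g=g(Y_{t-1},u^g_{t-1}).$$
A forecaster knows $T$ and chooses $v_t\in[0,B_{\max}]$ from $Y_1,\ldots,Y_{t-1}$. Its risk and regret are
$$\Delta_T(v)=\frac1T\sum_{t=1}^T\mathbb E(v_t-\sigma_t^2)^2,\qquad \operatorname{Reg}_T(v)=\Delta_T(v)-\inf_{g\in\mathcal G_\beta}\Delta_T(u^g).$$
Section 3.1 specifies the class $\mathcal G_\beta$ and a tail constant $K$. The forecasts $v_t$ need not come from a single recursion.

A forecaster is *polynomial-time* if a possibly randomized Turing machine, reading binary digits of the returns, produces all its forecasts in $T^{O(1)}$ steps. The fixed parameters are known and rational. Positive constants $C$ and $c$ depend only on these parameters.

### 2.2 The sequential forecaster

Set $R=\lceil\sqrt{2K\log T}\rceil$ and $L=\lceil\log_2T\rceil$. Obtain $y_t$ by clipping $Y_t$ to $[-R,R]$ and rounding toward zero to a multiple of $2^{-L}$. The residual is $r_t=y_t^2-v_t$.

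A *test* uses the data before date $t$ to produce a continuous function $h_t(v)$ of the candidate forecast. Write $\bar h_t$ for its projection onto $[-R^2,R^2]$. Given finitely many tests with positive weights $\pi_i$ summing to one, the forecaster has three steps.

1. **Initialize.** Set $v_1=\bar c$ and $M_1^i=\pi_i$.

2. **Forecast.** At date $t\ge2$, form
$$F_t(v)=\frac{\sum_iM^i_{t-1}\bar h_t^i(v)}{\sum_iM^i_{t-1}}.$$
If $F_t(0)\le0$, take $v_t=0$. Otherwise, if $F_t(B_{\max})\ge0$, take $v_t=B_{\max}$. In the remaining case, find $v_t$ with $|F_t(v_t)|\le1/T$ by bisection.

3. **Update.** Set $M_t^i=M_{t-1}^i\{1+r_t\bar h_t^i(v_t)/(2R^4)\}$.

This is a form of defensive forecasting (Vovk, Takemura and Shafer, 2005; Perdomo and Recht, 2025), with the product weights of Cesa-Bianchi, Mansour and Stoltz (2007). Our contribution lies in the choice of tests.

### 2.3 The class of tests

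Let the vectors $x_t$ and $\Phi_t$ be determined by the past, with $x_t$ also allowed to depend continuously on $v_t$. For $\lambda\ge1$, their *bilinear test* is
$$h_t=\sum_{s=2}^{t-1}r_s\,(x_t^\top A_t^{-1}x_s)\,\langle\Phi_s,\Phi_t\rangle,\qquad A_t=\lambda\,\mathrm{Id}+\sum_{s=2}^t\|\Phi_s\|^2x_sx_s^\top. \tag{1}$$
It detects correlation between the residuals and products $\langle\theta,x_t\rangle\langle\omega,\Phi_t\rangle$. Its statistical cost does not involve the dimension of $\Phi_t$, and computing it requires only inner products of these vectors.

We expand each benchmark around the forecaster's own past predictions, as in recursive system identification (Ljung and Söderström, 1983). The vector $x_t$ represents a one-step discrepancy between the benchmark and those predictions. The vector $\Phi_t$ represents the propagation of that discrepancy to date $t$. We encode products of unknown slopes by tensor features, a device familiar from kernel methods for agnostic learning (Shalev-Shwartz, Shamir and Sridharan, 2011). Section S.2 lists the tests.

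## 3. Statistical and Computational Properties

### 3.1 Assumptions

**Assumption 1 (Returns).** For a fixed $K\ge2B_{\max}$, all $t$ and all $y>0$,
$$\sigma_t^2\in I,\qquad \mathbb P(|Y_t|>y\mid\mathcal F_{t-1})\le2e^{-y^2/K}.$$

This allows arbitrary lag orders, stochastic volatility and structural breaks.

**Assumption 2 (Benchmark maps).** Fix $D\in(0,1)$. The class $\mathcal G_\beta$ consists of all $g:\mathbb R^2\to I$ with
$$\|g\|_{\mathcal H^\beta}\le B_{\max},\qquad |g(y,s)-g(y,s')|\le D|s-s'|.$$

Here $\|g\|_{\mathcal H^\beta}$ is the largest sup-norm of a derivative of order at most $k_\beta=\lceil\beta\rceil-1$, plus the largest $(\beta-k_\beta)$-Hölder constant of a derivative of order $k_\beta$. These are the conditions that Deng, Shen and Chan (2026) place on the true map at orders $(1,1)$. We place them only on the benchmarks.

The lower bound uses *learning parity with noise* (LPN). An oracle returns independent pairs $(a,\ell)$, with $a$ uniform on $\mathbb F_2^n$. In the null case, $\ell$ is an independent uniform sign. In the planted case, $\ell=(-1)^{\langle a,x\rangle}$ for a fixed unknown $x$, with the sign independently reversed with probability $1/4$. An algorithm solves LPN if it identifies the case with probability at least $2/3$, for every $x$ and all large $n$.

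**Assumption 3 (Hardness of LPN).** For some $\alpha_0>1/2$, no randomized algorithm solves LPN in time $\exp(n^{\alpha_0})$.

The algorithm of Blum, Kalai and Wasserman (2003) takes time $\exp\{O(n/\log n)\}$. We know of no algorithm that contradicts Assumption 3 for any $\alpha_0<1$. Only Corollary 1 uses this assumption.

### 3.2 Iterated regression under misspecification

For a strictly stationary process $(Y_t,\sigma_t^2)_{t\in\mathbb Z}$, the population iteration is
$$v_t^{(0)}=\bar c,\qquad v_t^{(m)}=\mathbb E\big(Y_t^2\mid Y_{t-1},v_{t-1}^{(m-1)}\big).$$
In the next result, $u^g$ denotes the stationary solution of the benchmark recursion.

**Proposition 1 (Population iteration).** *Let $\beta>0$.*

*(a) Under stationarity and Assumption 1, every $g\in\mathcal G_\beta$ and $M\ge1$ satisfy*
$$\frac1M\sum_{m=1}^M\mathbb E(v_t^{(m)}-\sigma_t^2)^2\le\frac{\mathbb E(u_t^g-\sigma_t^2)^2+B_{\max}^2/M}{1-D^2}.$$

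*(b) There is a stationary Gaussian ARCH(2) process with an analytic variance map for which every iterate equals $\bar c$, while some $g\in\mathcal G_\beta$ has strictly smaller risk.*

Part (a) is the analogue of the approximation factor for projected value iteration in Tsitsiklis and Van Roy (1999). By part (b), exact regressions and unlimited iterations can leave a regret bounded away from zero.

### 3.3 Regret bounds

**Theorem 1 (Optimal regret in polynomial time).** *Let $\beta>2$. With the tests of Section S.2, the forecaster of Section 2.2 is deterministic and polynomial-time. For all sufficiently large $T$ and every process satisfying Assumption 1,*
$$\operatorname{Reg}_T(v)\le C\,T^{-\beta/(\beta+1)}(\log T)^C.$$

The exponent is optimal. For $\beta\ge1$, Theorem 2 of Deng, Shen and Chan (2026) shows that every estimator based on $Y_1,\ldots,Y_T$ has variance-path risk at least $cT^{-\beta/(\beta+1)}$ under some stationary Gaussian GARCH(1,1) process with map $f_*\in\mathcal G_\beta$. Contraction gives $\Delta_T(u^{f_*})\le C/T$, so the same lower bound applies to regret.

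For comparison, standard methods give the following bounds.

**Proposition 2 (Reference rates).** *The following hold uniformly under Assumption 1, for all sufficiently large $T$.*

*(a) For $\beta\ge1$, a forecaster with unrestricted running time has regret at most $CT^{-\beta/(\beta+1)}(\log T)^C$.*

*(b) For $\beta>0$, a polynomial-time forecaster has regret at most $C\exp(-c\sqrt{\log T})$.*

Part (a) adapts the chaining argument of Gaillard and Gerchinovitz (2015). Part (b) uses a histogram of roughly $\sqrt{\log T}$ lagged returns.

### 3.4 Computational lower bound

Let $\mathcal A_\beta$ contain the stationary nonparametric ARCH processes
$$Y_t=\sigma_t\varepsilon_t,\qquad\sigma_t^2=f_*(Y_{t-1},\ldots,Y_{t-p}),$$
where $p$ is finite, the innovations are independent standard Gaussian variables, $f_*\ge B_{\min}$, and $\|f_*\|_{\mathcal H^\beta}\le B_{\max}$. All these processes satisfy Assumption 1.

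**Theorem 2 (Reduction from noisy parity).** *Let $0<\beta<2$ and $1/2<\gamma\le1$. Suppose a polynomial-time forecaster satisfies*
$$\sup_{\mathcal A_\beta}\operatorname{Reg}_T(v)\le\exp\{-c_0(\log T)^\gamma\}$$
*for some $c_0>0$ and all large $T$. Then LPN can be solved in time $\exp\{O((n\log n)^{1/(2\gamma)})\}$.*

**Corollary 1 (No polynomial rate below smoothness two).** *Let $0<\beta<2$. Under Assumption 3, no polynomial-time forecaster has regret $O(T^{-a})$ uniformly over $\mathcal A_\beta$, for any $a>0$. If Assumption 3 holds for every $\alpha_0<1$, then $\sqrt{\log T}$ in Proposition 2(b) cannot be replaced by $(\log T)^\gamma$ with $\gamma>1/2$.*

The hard processes have order $p\le\log T$. Some growth of the order is necessary, since regression on a fixed number of lags has a polynomial rate. The lower bound also applies to any larger benchmark class, including classes with more lags.

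The location of the threshold comes from the identity
$$(\sigma_t^2-v_t)^2-(\sigma_t^2-u_t^g)^2=2(\sigma_t^2-v_t)e_t-e_t^2,\qquad e_t=u_t^g-v_t. \tag{2}$$
Our tests control the low-degree terms in a Taylor expansion of $e_t$. The remainder has size $|e|^\beta$ for $\beta$ near two, and the negative square absorbs it when $\beta>2$. When $\beta<2$, a recursion can store past returns in digits of size $\epsilon$ at a cost of order $\epsilon^2$. It can then extract their parity for a gain of larger order.

## 4. Conclusion

For $\beta>2$, misspecification costs neither the minimax rate nor polynomial running time. For $1\le\beta<2$, it leaves the minimax rate unchanged but, under Assumption 3, rules out every polynomial rate for efficient forecasters.

The boundary case $\beta=2$ remains open. So does the extension of Theorem 1 to benchmarks of higher order, although the order of the true process is already unrestricted. Our forecaster has large constants, and we make no claim about its performance at realistic sample sizes.

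---

# Supplementary Materials

Section S.1 establishes the test inequalities and the approximation scheme. Sections S.2 and S.3 prove the two theorems, and Section S.4 proves the remaining results. Throughout, $T$ is sufficiently large, and sums over dates run from $2$ to $T$.

## S.1 Test inequalities and proof preliminaries

Put $\mu_t=\mathbb E(y_t^2\mid\mathcal F_{t-1})$. Assumption 1 gives
$$0\le\mu_t\le B_{\max},\qquad|\mu_t-\sigma_t^2|\le C/T,\qquad\mathbb P\Big(\max_{1\le t\le T}|Y_t|>R\Big)\le2/T.$$
Also $|r_t|\le R^2$.

For a fixed $g\in\mathcal G_\beta$, let $u_t$ be its path driven by $(y_t)$, and from now on set $e_t=u_t-v_t$. Write $\|e\|_T^2=\sum_t\mathbb Ee_t^2$. If no return is clipped, contraction gives $|u_t-u_t^g|\le CT^{-\min(\beta,1)}$. Since $e_t$ is $\mathcal F_{t-1}$-measurable, identity (2) yields
$$T\{\Delta_T(v)-\Delta_T(u^g)\}\le2\,\mathbb E\sum_tr_te_t-\|e\|_T^2+CT^{1-\min(\beta,1)}. \tag{S.1}$$

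**Lemma S.1 (Aggregation of tests).** *Every test, evaluated at the chosen forecasts, satisfies*
$$\mathbb E\sum_t\{2r_th_t^i-(h_t^i)^2\}\le4R^4\log(2/\pi_i).$$

*Proof.* The forecasting rule ensures $(\mu_t-v_t)F_t(v_t)\le B_{\max}/T$. At date $t$, the total weight is multiplied by $1+r_tF_t(v_t)/(2R^4)$. Hence $\mathbb E\sum_iM_T^i\le e^{1/2}<2$, and Jensen's inequality gives $\mathbb E\log M_T^i\le\log2$.

Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$,
$$4R^4\log\Big(1+\frac{r_t\bar h_t^i}{2R^4}\Big)\ge2r_t\bar h_t^i-(\bar h_t^i)^2\ge2r_th_t^i-(h_t^i)^2.$$
The last step uses $|r_t-\bar h_t^i|\le|r_t-h_t^i|$. Summing over dates proves the claim. ∎

The next lemma uses a matrix version of the ridge potential of Vovk (2001) and Azoury and Warmuth (2001).

**Lemma S.2 (Bilinear tests).** *If test (1) has weight $\pi_i$, then all deterministic $\theta$ and $\omega$ satisfy*
$$\mathbb E\sum_tr_t\langle\theta,x_t\rangle\langle\omega,\Phi_t\rangle\le R^2\|\omega\|\,\{\theta^\top(\mathbb EA_T)\theta\}^{1/2}\,\{4\log(2/\pi_i)+\log\det(\mathbb EA_T/\lambda)\}^{1/2}.$$

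*Proof.* Define
$$Z_t=\sum_{s=2}^tr_sx_s\Phi_s^\top,\qquad\Psi_t=\operatorname{tr}(Z_t^\top A_t^{-1}Z_t),\qquad\hat x_t=\|\Phi_t\|x_t.$$
Then $h_t=x_t^\top A_t^{-1}Z_{t-1}\Phi_t$, and
$$\Psi_t=\operatorname{tr}(Z_{t-1}^\top A_t^{-1}Z_{t-1})+2r_th_t+r_t^2\,\hat x_t^\top A_t^{-1}\hat x_t.$$
The Sherman–Morrison formula gives $A_{t-1}^{-1}-A_t^{-1}\succeq A_t^{-1}\hat x_t\hat x_t^\top A_t^{-1}$. The trace above is therefore at most
$$\Psi_{t-1}-\|\Phi_t\|^2\|Z_{t-1}^\top A_t^{-1}x_t\|^2\le\Psi_{t-1}-h_t^2.$$
Moreover,
$$\hat x_t^\top A_t^{-1}\hat x_t=1-\frac{\det A_{t-1}}{\det A_t}\le\log\frac{\det A_t}{\det A_{t-1}}.$$
Summation, Lemma S.1 and concavity of $\log\det$ show that
$$\mathbb E\Psi_T\le R^4\{4\log(2/\pi_i)+\log\det(\mathbb EA_T/\lambda)\}.$$
Finally, $\theta^\top Z_T\omega\le\|\omega\|(\theta^\top A_T\theta)^{1/2}\Psi_T^{1/2}$. Take expectations and apply Cauchy–Schwarz. ∎

Let $\mathcal X=[-R,R]\times I$. Write $g_s$ and $g_{ss}$ for derivatives in the variance input.

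**Lemma S.3 (Features and pilot maps).** *Let $\beta>2$. There are vector-valued maps $\phi$ and $\psi$ on $\mathcal X$, of dimension at most $CRT^2$ and computable in polynomial time, with the following properties.*

*(a) We have $\|\phi\|\le C$. For each $l\le L$, the coordinates of $\phi$ outside a fixed set of size at most $CR4^l$ have total squared norm at most $C4^{-l(\beta-1)}$. Every $g\in\mathcal G_\beta$ has a vector $\theta_g$ with*
$$\|\theta_g\|^2\le CRL,\qquad|g-\langle\theta_g,\phi\rangle|\le C/T\quad\text{on }\mathcal X.$$

*(b) We have $\|\psi(y,s)\|^2\le C(1+y^2)$. For each fixed $\eta\in(0,1)$, there is an explicit list of at most $e^{C_\eta R}$ piecewise polynomial triples $(g^0,b^0,d^0)$, called pilots. The functions $g^0$ and $d^0$ are piecewise constant, and $g^0$ takes values in $I$. Every $g\in\mathcal G_\beta$ has a pilot and a vector $\vartheta$ such that $\|\vartheta\|\le\eta^2$ and, on $\mathcal X$,*
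$$|g-g^0|\le(1-D)\eta,\qquad|g_s-b^0|\le\eta,\qquad|g_{ss}/2-d^0|\le\eta,$$
$$|g_s-b^0-\langle\vartheta,\psi\rangle|\le C/T.$$
*The constant $C$ does not depend on $\eta$.*

*Proof.* At level $l$, divide each strip $[m,m+1]\times I$ into $4^l$ congruent dyadic cells. Let $\phi_l$ list the products of a cell indicator and a monomial of degree below $\beta$ in coordinates rescaled to that cell. Then $\|\phi_l\|\le C$.

Suppose $\|f\|_{\mathcal H^\gamma}\le C$, with $\gamma\in\{\beta-1,\beta\}$. Its piecewise Taylor polynomial $P_l$ has error at most $C2^{-l\gamma}$. Set $P_{-1}=0$. By equivalence of norms on polynomials of fixed degree,
$$P_l-P_{l-1}=\langle\theta_l,\phi_l\rangle,\qquad\|\theta_l\|_\infty\le C2^{-l\gamma}.$$
Since $\gamma>1$, we also have $|f-P_L|\le C/T$.

For (a), set $\phi=(2^{-\lceil l(\beta-1)\rceil}\phi_l)_{l\le L}$ and $f=g$. Level $l$ contributes at most $CR4^l4^{-l\beta}4^{l(\beta-1)}=CR$ to $\|\theta_g\|^2$. The bounds on $\phi$ are geometric sums.

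For (b), put $\nu=(\beta-2)/2>0$. On strip $m$, set
$$\psi=(1+|m|)\,(2^{-\lceil l\nu\rceil}\phi_l)_{l\le L}.$$
Take $f=g_s$. Form $b^0$ by retaining the levels $l\le l_0$ and rounding their coefficients to a grid of mesh $\zeta$. Then
$$|g_s-b^0|\le C\{2^{-l_0}+(l_0+1)\zeta\}.$$
Moreover, $P_L-b^0=\langle\vartheta,\psi\rangle$, where
$$\|\vartheta\|^2\le C\sum_{m\in\mathbb Z}(1+|m|)^{-2}\Big\{\zeta^2\sum_{l\le l_0}4^{l(1+\nu)}+\sum_{l>l_0}4^{-l\nu}\Big\}.$$
Choose $l_0$ large and then $\zeta$ small, both independently of $T$ and $g$.

The functions $g$ and $g_{ss}$ are uniformly bounded and equicontinuous. We can therefore choose $g^0$ and $d^0$ constant on cells of a fixed size, with values in fixed finite grids. Each pilot has $O_\eta(R)$ coefficients, each with $O_\eta(1)$ possible values. The list consists of all these choices. ∎

## S.2 Proof of Theorem 1

We first define the tests. We then expand $e_t$ into terms that they control and a remainder that is small relative to $\|e\|_T^2$.

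Put $\bar D=(1+D)/2$ and $\alpha=\min(\beta-2,1)$. A small rational $\eta\le(1-D)/2$ is fixed below. Until then, constants denoted by $C$ do not depend on $\eta$. Set
$$J=\lceil2\log T/\log(1/\bar D)\rceil,\qquad\lambda=4^{l_1}\asymp T^{1/(\beta+1)},$$
where $l_1$ is an integer.

**Construction of the tests.** For each pilot, define $u_1^0=\bar c$ and $u_t^0=g^0(y_{t-1},u_{t-1}^0)$. Let $\tilde v_t$ be the projection of $v_t$ onto $I\cap[u_t^0-\eta,u_t^0+\eta]$. For $t\ge2$, put
$$X_t=(y_{t-1},\tilde v_{t-1}),\qquad b_t^0=b^0(X_t),\qquad d_t^0=d^0(X_t),$$
$$z_t=(\phi(X_t),\tilde v_t),\qquad\varphi_t=(1+\eta)\,(b_t^0,\eta\psi(X_t)).$$
For $t\le1$, set $b_t^0$, $d_t^0$, $z_t$ and $\varphi_t$ to zero.

Let $\Pi^0_{t,j}=b_t^0\cdots b^0_{t-j+1}$, with $\Pi^0_{t,0}=1$, and define
$$H_{t,j,j'}=\sum_{i=0}^{\min(j,j')-1}\Pi^0_{t,i}\,d^0_{t-i}\,\Pi^0_{t-i-1,j-i-1}\,\Pi^0_{t-i-1,j'-i-1}.$$
For every pilot and all $1\le j,j'\le J$, include the following bilinear tests, all with equal weight.

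| Type | $x_t$ | $\Phi_t$ |
|---|---|---|
| 0 | $(\phi(X_t),v_t)$ | $1$ |
| 1 | $z_{t-j}$ | $\varphi_t\otimes\cdots\otimes\varphi_{t-j+1}$ |
| 2 | $z_{t-j}$ | $H_{t,j,j'}\,z_{t-j'}$ |

**Localization and second-order expansion.** Fix $g\in\mathcal G_\beta$ and its pilot from Lemma S.3. Contraction gives
$$|u_t-u_t^0|\le(1-D)\eta+D|u_{t-1}-u^0_{t-1}|,$$
so $|u_t-u_t^0|\le\eta$. Thus $u_t$ lies in the interval onto which $v_t$ is projected. The localized error $\tilde e_t=u_t-\tilde v_t$ therefore satisfies
$$|\tilde e_t|\le\min(|e_t|,2\eta). \tag{S.2}$$

Put $b_t=g_s(X_t)$ and $\rho_t=g(X_t)-\tilde v_t$. Set $b_t$, $\rho_t$ and $\tilde e_t$ to zero for $t\le1$. Then $|b_t|\le D$, $|b_t^0|\le\bar D$ and $|d_t^0|\le C$. For $t\ge2$, contraction also gives
$$|\rho_t|\le|e_t|+|e_{t-1}|,\qquad|g(X_t)-v_t|\le|e_t|+|e_{t-1}|. \tag{S.3}$$
Since $g_{ss}$ is $\alpha$-Hölder, Taylor's theorem and (S.2) yield
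$$\tilde e_t=\rho_t+b_t\tilde e_{t-1}+d_t^0\tilde e_{t-1}^2+\mathrm{rem}_t,\qquad|\mathrm{rem}_t|\le C\eta^\alpha\tilde e_{t-1}^2. \tag{S.4}$$

We approximate the quadratic term using the pilot slopes. Define $a_t=\sum_{j\ge0}\Pi^0_{t,j}\rho_{t-j}$, so that $a_t=\rho_t+b_t^0a_{t-1}$. By (S.2) and (S.4),
$$|\tilde e_t-a_t|\le\bar D|\tilde e_{t-1}-a_{t-1}|+C\eta|\tilde e_{t-1}|.$$
It follows that $\|\tilde e-a\|_T\le C\eta\|e\|_T$. Cauchy–Schwarz then gives
$$\sum_t\mathbb E|\tilde e_t^2-a_t^2|\le C\eta\|e\|_T^2. \tag{S.5}$$

Let $\Pi_{t,j}=b_t\cdots b_{t-j+1}$, with $\Pi_{t,0}=1$. Iterating (S.4), we obtain
$$\tilde e_t=\sum_{j\ge0}\Pi_{t,j}\rho_{t-j}+\sum_{i\ge0}\Pi^0_{t,i}d^0_{t-i}a_{t-i-1}^2+\xi_t, \tag{S.6}$$
where
$$\xi_t=\sum_{i\ge0}\Big[\Pi_{t,i}\,\mathrm{rem}_{t-i}+(\Pi_{t,i}-\Pi^0_{t,i})d^0_{t-i}\tilde e^2_{t-i-1}+\Pi^0_{t,i}d^0_{t-i}(\tilde e^2_{t-i-1}-a^2_{t-i-1})\Big].$$
Both slope products are bounded by $\bar D^i$, and their difference is at most $i\eta\bar D^{i-1}$. Hence (S.4) and (S.5) imply
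$$\sum_t\mathbb E|\xi_t|\le C\eta^\alpha\|e\|_T^2. \tag{S.7}$$

Expanding the square shows that the second sum in (S.6) equals $\sum_{j,j'\ge1}H_{t,j,j'}\rho_{t-j}\rho_{t-j'}$. Its coefficients satisfy
$$|H_{t,j,j'}|\le C\sum_{i<\min(j,j')}\bar D^{\,j+j'-i-2}\le C\bar D^{\max(j,j')}.$$
Dropping indices above $J$ changes either sum by $O(1/T)$. Adding $\tilde v_t-v_t$ to (S.6) therefore gives
$$e_t=\{g(X_t)-v_t\}+\sum_{j=1}^J\Pi_{t,j}\rho_{t-j}+\sum_{j,j'=1}^JH_{t,j,j'}\rho_{t-j}\rho_{t-j'}+\xi_t+O(1/T). \tag{S.8}$$

**Representation by the tests.** Set
$$\theta=(\theta_g,-1),\qquad\omega_1=(1,\vartheta/\eta)/(1+\eta).$$
Lemma S.3 gives $\|\theta\|^2\le CRL$, $\|\omega_1\|\le1$, and
$$\langle\theta,z_t\rangle=\rho_t+O(1/T),\qquad\langle\omega_1,\varphi_t\rangle=b_t+O(1/T).$$
Take $\omega=1$ for type 0, $\omega=\omega_1^{\otimes j}$ for type 1, and $\omega=\theta$ for type 2. The products $\langle\theta,x_t\rangle\langle\omega,\Phi_t\rangle$ then reproduce the $1+J+J^2$ leading terms of (S.8). By geometric decay, their total error is $O(1/T)$.

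**Control of the stochastic terms.** For sufficiently small $\eta$,
$$\mathbb E(\|\varphi_t\|^2\mid\mathcal F_{t-2})\le(1+\eta)^2\{\bar D^2+C\eta^2(1+B_{\max})\}\le1.$$
In a type 1 test, $x_t$ vanishes for $t\le j+1$. At later dates it is $\mathcal F_{t-j-1}$-measurable, and successive conditioning gives $\mathbb E(\|\Phi_t\|^2\mid\mathcal F_{t-j-1})\le1$. In the other two types, $\|\Phi_t\|\le C$. Every test of the chosen pilot thus satisfies
$$\mathbb EA_T\preceq\lambda\,\mathrm{Id}+C\sum_t\mathbb Ex_tx_t^\top.$$
Together with (S.3), this gives
$$\theta^\top(\mathbb EA_T)\theta\le C(\lambda RL+\|e\|_T^2).$$

To bound the determinant, apply Lemma S.3(a) at level $l_1$. The coordinates of $x_t$ split into a bounded block of dimension at most $CR\lambda$ and a block with squared norm at most $C\lambda^{1-\beta}$. The determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks. Using $\log\det(\mathrm{Id}+B)\le\operatorname{tr}B$ on the second block, we find
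$$\log\det(\mathbb EA_T/\lambda)\le CR\lambda\log T+CT\lambda^{-\beta}\le CR\lambda\log T.$$
Also $\log(2/\pi_i)\le C_\eta R+C\log J$.

**Convergence rate.** Apply Lemma S.2 to each leading term of (S.8). The remaining terms are $\mathcal F_{t-1}$-measurable, so in their expectations $r_t$ may be replaced by the bounded variable $\mu_t-v_t$. Using (S.7), we obtain
$$2\,\mathbb E\sum_tr_te_t\le C_\eta(\log T)^C\sqrt\lambda\,(\sqrt\lambda+\|e\|_T)+C\eta^\alpha\|e\|_T^2+C.$$
Now fix $\eta$ small enough that also $C\eta^\alpha\le1/2$. By Young's inequality, the right side is at most $\|e\|_T^2+C\lambda(\log T)^C$. Substitution into (S.1) proves the regret bound, uniformly in $g$.

**Running time.** There are at most $e^{C_\eta R}(1+J+J^2)=T^{o(1)}$ tests. Each matrix $A_t$ has polynomial dimension. The tensors are never formed, since each of their inner products is a product of $j$ ordinary inner products.

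Only type 0 tests depend on the current forecast. For these, $\|x_t\|\le C$ and $A_t\succeq\mathrm{Id}$, so $F_t$ is $CTR^2$-Lipschitz. Bisection therefore takes $O(\log T)$ steps, and each $v_t$ has $O(\log T)$ bits. The pilot paths take values in a fixed finite set. All remaining operations are exact rational computations on numbers of polynomial length. ∎

## S.3 Proof of Theorem 2

We construct an ARCH process whose variance contains a hidden parity, and a GARCH(1,1) map that partly predicts it. A forecaster with small regret must then correlate with the parity. We detect this correlation in returns simulated from LPN samples.

For large $n$, set
$$\Lambda=\sqrt{n\log n},\qquad k=\lceil\sqrt{n/\log n}\rceil,\qquad m=\lceil n/k\rceil,\qquad N=2^m.$$
Then $m\asymp\Lambda$ and $k\log k\le C\Lambda$. Pad the secret with zeros and each sample vector with uniform bits. We may thus write $x=(x_1,\ldots,x_k)$ and $a=(a_1,\ldots,a_k)$, with components in $\mathbb F_2^m$. The horizon will satisfy $n\le T\le2^n$.

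**Construction of the return process.** Let $G$ be the $\mathcal N(0,\bar c)$ distribution function. Divide $[1/4,3/4)$ into $k+2$ equal blocks, numbered $0,\ldots,k+1$. Divide each block into $N$ equal cells indexed by $\mathbb F_2^m$.

If $G(y)$ lies in a cell, then $y$ has a block $j$, an index $i$, and a relative offset $z\in[0,1)$. Under $\mathcal N(0,\bar c)$, the index is uniform given the block and offset. Define $\operatorname{par}(y)=\langle i,x_j\rangle\in\{0,1\}$ on blocks $1,\ldots,k$, and set it to zero elsewhere.

Fix piecewise polynomial $C^2$ functions $w$ and $\chi$ with values in $[0,1]$ and compact support in $(0,1)$. Choose them so that $w=1$ on an interval and $\chi=1$ on the support of $w$. Let $w_j(y)=w(z)$ on block $j$, and let it vanish elsewhere.

With $A=(kN)^{-4}$, consider the Gaussian ARCH$(k+2)$ model
$$\sigma_t^2=\bar c+AW_tS_t,\qquad W_t=\prod_{j=0}^{k+1}w_j(Y_{t-1-j}),\qquad S_t=(-1)^{\sum_{j=1}^k\operatorname{par}(Y_{t-1-j})}. \tag{S.9}$$
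The perturbation is $C^2$, because $w$ vanishes near cell boundaries. Its partial derivatives of order at most two are bounded by $CA(kN)^2$. Its $\mathcal H^\beta$ norm is therefore at most $CA(kN)^2\sqrt{k+2}=o(1)$.

A return outside the blocks removes the influence of all earlier returns. At each date, any two copies of the process can be coupled to draw the same such return with probability at least $c$. They agree from then on. The process thus has a unique stationary law, which it approaches geometrically, uniformly in $n$ and $x$. This law belongs to $\mathcal A_\beta$.

Given the past, each event $\{w_j(Y_t)=1\}$ has probability at least $c/k$. Hence
$$\mathbb EW_t\ge p_0:=(c/k)^{k+2}.$$

**Construction of the benchmarks.** Fix $\tau\in C_c^\infty(\mathbb R)$ with $\tau(s)=s$ on $[-1,1]$. Let $\kappa\le1/5$ be the reciprocal of an odd integer. Take it small enough that
$$g_0(y,s)=\bar c+\kappa\tau(s-\bar c) \tag{S.10}$$
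satisfies the range, Hölder and contraction constraints with strict margins.

Fix $\beta'\in(\max(\beta,1),2)$ and set
$$\epsilon=(Ap_0\kappa^{2k}/72)^{1/(2-\beta')},\qquad\delta=\epsilon\kappa^{k-1},\qquad b=\delta^{\beta'}.$$
Then $b\le\epsilon\le A$. Since $b\ge\epsilon^{\beta'}\kappa^{2k}$, we also have
$$9\epsilon^2\le\Gamma:=Abp_0/8,\qquad e^{-C\Lambda}\le\Gamma\le1. \tag{S.11}$$

Let $\varsigma(y)=\operatorname{par}(y)\chi(z)$ on the blocks, and let it vanish elsewhere. Define
$$g_\pm(y,s)=g_0(y,s)\pm\epsilon\varsigma(y)+b\cos\{\pi(s-\bar c)/\delta\}.$$
The second term has Hölder norm at most $C\epsilon(kN)^2=o(1)$. The third has Hölder norm at most $C\delta^{\beta'-\beta}=o(1)$ and Lipschitz constant $\pi\delta^{\beta'-1}=o(1)$. Thus $g_\pm\in\mathcal G_\beta$ for large $n$.

**Advantage of the benchmarks.** Write $u_t^\pm$ for their paths, and put $\Theta_t^\pm=\cos\{\pi(u_{t-1}^\pm-\bar c)/\delta\}$. Induction gives $|u_t^\pm-\bar c|\le3\epsilon\le1$ and
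$$u_t^\pm-\bar c=\pm\epsilon\sum_{j=1}^{t-1}\kappa^{j-1}\varsigma(Y_{t-j})+b\sum_{i=0}^{t-2}\kappa^i\Theta^\pm_{t-i}. \tag{S.12}$$
If $t\ge k+2$ and $W_t>0$, then
$$\Big|\frac{u_{t-1}^\pm-\bar c}{\delta}\mp\sum_{j=1}^k\kappa^{j-k}\operatorname{par}(Y_{t-1-j})\Big|\le\frac{\kappa}{1-\kappa}+\frac{2b}{\delta}\le\frac13.$$
Each $\kappa^{j-k}$ in this sum is an odd integer. Consequently $S_t\Theta_t^\pm\ge1/2$, and
$$S_t\sum_{i=0}^{t-2}\kappa^i\Theta^\pm_{t-i}\ge\frac12-\frac{\kappa}{1-\kappa}\ge\frac14.$$
At earlier dates, the left side is at least $-5/4$.

The first sum in (S.12) cancels when we average over the two signs. For $t\ge k+2$, this gives
$$(\sigma_t^2-\bar c)^2-\frac12\sum_\pm(\sigma_t^2-u_t^\pm)^2\ge\frac12AbW_t-9\epsilon^2.$$
At earlier dates, the same bound holds with $-\frac52AbW_t$ in place of $\frac12AbW_t$. Since $T\ge12(k+2)$ for large $n$, stationarity and (S.11) imply
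$$\Delta_T(\bar c)-\min_\pm\Delta_T(u^\pm)\ge\frac14Abp_0-9\epsilon^2\ge\Gamma.$$

Suppose now that $\operatorname{Reg}_T(v)\le\Gamma/2$. Then $\Delta_T(v)\le\Delta_T(\bar c)-\Gamma/2$. Expanding the squares shows that
$$\frac1T\sum_{t=1}^T\mathbb E\{(v_t-\bar c)W_tS_t\}\ge\frac{\Gamma}{4A}\ge\frac\Gamma4. \tag{S.13}$$

**Simulation from parity samples.** Call date $t$ *active* if $Y_{t-1-j}$ lies in block $j$ for every $j=0,\ldots,k+1$. Activity and $W_t$ depend only on blocks and offsets, so they can be computed without the secret.

Start at date $-\lceil Cn\rceil$, with presample values outside the blocks. At an inactive date, draw $Y_t\sim\mathcal N(0,\bar c)$. At an active date, take three steps.

1. Request a fresh sample $(a,\ell_t)$.
2. For $j=1,\ldots,k$, replace the index of $Y_{t-1-j}$ by $a_j$, keeping its block and offset.
3. Let $f_\pm$ be the $\mathcal N(0,\bar c\pm AW_t)$ densities. Draw $Y_t$ from the density proportional to $(3f_{\ell_t}-f_{-\ell_t})_+$.

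We check that each date approximately preserves the law (S.9) in the planted case. Suppose the history before $t$ has that law, started from the same presample values. At an inactive date the draw is exact.

If $t$ is active, the dates $t-k-1,\ldots,t-1$ are inactive, because their preceding returns lie outside block $0$. On this event, the conditional density of their returns is a product of $\mathcal N(0,\bar c)$ densities. The $k$ replaced indices are therefore independent and uniform given the rest of the history. Step 2 preserves the law of the history.

Given the new history, $\ell_t=S_t$ with probability $3/4$. The signed densities $q_\pm=(3f_\pm-f_\mp)/2$ integrate to one and satisfy
$$\tfrac34q_{S_t}+\tfrac14q_{-S_t}=f_{S_t}.$$
Since $|\log(f_+/f_-)(y)|\le CA(1+y^2)$, they can be negative only where $y^2\ge c/A$. Replacing them by their normalized positive parts causes a total variation error of at most $Ce^{-c/A}$.

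These errors add over dates. We have $1/A\ge n^2$ and $T\le2^n$. Including the burn-in error, the final sequence $(Y_{-k-1},\ldots,Y_T)$ is thus within $C2^{-n}=o(\Gamma)$ of the stationary law.

**Completion of the reduction.** Run the forecaster on the final sequence $Y_1,\ldots,Y_T$, and compute
$$U=\frac1T\sum_{1\le t\le T,\ t\text{ active}}(v_t-\bar c)W_t\ell_t.$$

Later replacements do not affect an active date's forecast. Indeed, let $t<t'$ both be active. The return $Y_{t-1}$ lies in block $0$, so $t-1$ cannot belong to $\{t'-k-2,\ldots,t'-2\}$. Hence all returns replaced at $t'$ have dates after $t$. Thus $v_t$ depends only on the history after step 2 at date $t$ and on the forecaster's own randomness.

Given these variables, $\ell_t$ has mean zero in the null case and mean $S_t/2$ in the planted case. By (S.13),
$$\mathbb E_{\rm null}U=0,\qquad\mathbb E_{\rm planted}U\ge\Gamma/8-o(\Gamma).$$
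Since $|U|\le B_{\max}$, Chebyshev's inequality shows that the average of $O(\Gamma^{-2})$ independent runs, compared with $\Gamma/16$, solves LPN.

Step 3 can be implemented by rejection from $f_{\ell_t}$, with acceptance probability at least $2/3$. The forecaster reads only $T^{O(1)}$ digits. These digits can be sampled to total variation accuracy $2^{-n}$, and $U$ computed to accuracy $2^{-n}$, in time $T^{O(1)}$. This changes each mean by $o(\Gamma)$.

Finally, choose $\log T\asymp\Lambda^{1/\gamma}$ with a sufficiently large constant. By (S.11), the assumed regret is then at most $\Gamma/2$. Since $\gamma>1/2$, we have $n\le T\le2^n$ for large $n$. The total time is
$$T^{O(1)}\Gamma^{-2}=\exp\{O(\Lambda^{1/\gamma})\}.\qquad∎$$

## S.4 Proofs of the remaining results

**Proof of Corollary 1.** A polynomial rate satisfies the hypothesis of Theorem 2 with $\gamma=1$. This contradicts Assumption 3, since $\sqrt{n\log n}=o(n^{\alpha_0})$. For the second statement, it suffices to treat $\gamma\le1$. Apply Theorem 2 and choose $\alpha_0\in(1/(2\gamma),1)$. ∎

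**Proof of Proposition 1.** For (a), let $x_m$ and $d_m$ be the $L^2$ norms of $\sigma_t^2-v_t^{(m)}$ and $u_t^g-v_t^{(m)}$. The first variable is orthogonal to both $v_t^{(m)}$ and $g(Y_{t-1},v_{t-1}^{(m-1)})$. Contraction and stationarity therefore give
$$\mathbb E\{(\sigma_t^2-v_t^{(m)})(u_t^g-v_t^{(m)})\}\le Dx_md_{m-1}.$$
It follows that
$$\mathbb E(u_t^g-\sigma_t^2)^2\ge x_m^2-2Dx_md_{m-1}+d_m^2\ge(1-D^2)x_m^2+d_m^2-d_{m-1}^2.$$
Sum over $m$ and use $d_0\le B_{\max}$.

For (b), take $\sigma_t^2=\bar c+a\tanh Y_{t-2}$ with small $a>0$. The even and odd subsequences are independent stationary Markov chains. By symmetry, $\tanh Y_t$ is a martingale difference with some variance $s_0^2>0$. Thus $\mathbb E(Y_t^2\mid Y_{t-1})=\bar c$, and every iterate equals $\bar c$.

The map $g_0$ in (S.10) can be chosen with strict margins for any $\beta>0$. For small $a$, the map $g=g_0+a\kappa(1-\kappa^2)\tanh y$ belongs to $\mathcal G_\beta$, and
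$$u_t^g-\bar c=a\kappa(1-\kappa^2)\sum_{j\ge1}\kappa^{j-1}\tanh Y_{t-j}.$$
Its risk is $a^2s_0^2\{1-\kappa^2(1-\kappa^2)\}$, whereas the risk of $\bar c$ is $a^2s_0^2$. ∎

**Proof of Proposition 2.** For (a), put $\epsilon_l=2^{-l}T^{-\beta/(2\beta+2)}$ for $0\le l\le L$. A Hölder ball on a fixed rectangle in $\mathbb R^2$ has sup-norm entropy $O(\epsilon^{-2/\beta})$ (Kolmogorov and Tikhomirov, 1961). Hence $\mathcal G_\beta$ contains an $\epsilon_l$-net on $\mathcal X$ of log cardinality at most $CR\epsilon_l^{-2/\beta}$. Write $u^{[l]}$ for a path driven by $(y_t)$ and a member of this net.

Use all tests of the forms
$$\tfrac12(u_t^{[0]}-v)\qquad\text{and}\qquad T^{-1/2}\epsilon_l^{-1-1/\beta}\,(u_t^{[l]}-u_t^{[l-1]}),\quad 1\le l\le L.$$
Give each level total weight $1/(L+1)$, shared equally. For the net elements nearest to $g$, contraction gives $|u_t^{[l]}-u_t|\le C\epsilon_l$. Lemma S.1 yields
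$$2\,\mathbb E\sum_tr_t(u_t^{[0]}-v_t)\le\|e\|_T^2+CT\epsilon_0^2+(\log T)^C\epsilon_0^{-2/\beta},$$
$$2\,\mathbb E\sum_tr_t(u_t^{[l]}-u_t^{[l-1]})\le(\log T)^C\sqrt T\,\epsilon_l^{1-1/\beta}.$$
For $\beta\ge1$, each of $T\epsilon_0^2$, $\epsilon_0^{-2/\beta}$ and $\sqrt T\epsilon_l^{1-1/\beta}$ is at most $T^{1/(\beta+1)}$. Sum over levels, use $\epsilon_L\le1/T$, and apply (S.1).

For (b), let $k=\lceil c_1\sqrt{\log T}\rceil$ with $c_1$ small. Partition $[-R,R]^k$ into cubes of side $2^{-k}$. There are at most $\sqrt T$ cubes. Use one bilinear test with $\lambda=1$ and $\Phi_t=1$. Let $x_t$ consist of $v_t$ and the vector of cube indicators of $(y_{t-1},\ldots,y_{t-k})$, with presample values set to zero.

By contraction and Hölder continuity, there is an $I$-valued function of the cube whose value $\hat u_t$ satisfies
$$|\hat u_t-u_t|\le C\{D^k+2^{-k\min(\beta,1)}\},\qquad t>k.$$
We can write $\hat u_t-v_t=\langle\theta,x_t\rangle$ with $\theta^\top A_T\theta\le CT$. Also $\log\det\mathbb EA_T\le C\sqrt T\log T$. Lemma S.2 gives
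$$\mathbb E\sum_tr_t(\hat u_t-v_t)\le T^{3/4}(\log T)^C.$$
Substitution into (S.1) proves the bound. The running time is polynomial by the argument in Section S.2. ∎
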